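\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{REMARK}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Yb}{\overline{\mathbf{Y}}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\imse}{\mathrm{IMSE}}
\newcommand{\ipfs}{\mathrm{IPFS}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\lesssim_{\PP}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sbar}{\overline{\sigma}_0^2}

\title{A Short Proof of the Convergence Rates of\\ Stochastic Kriging with Random Covariates}
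\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic kriging (SK) models fitted to $n$ simulation replications at each of $m$ random covariate points. Li, Gao and Du established convergence rates for the maximal integrated mean squared error (IMSE) of such models, for finite-rank, exponentially decaying and polynomially decaying kernels. Their proof is a long analysis of inverse random matrices. We give a short, self-contained proof of the same theorem, under the same assumptions, with $n$ allowed to depend on $m$ in any way. Since SK is the best linear unbiased predictor, it is enough to exhibit one good competitor. Ours fits the trend to a few points and then corrects itself a fixed number of times by sample averages of residuals. Its analysis is a single bias--variance calculation. The rates for the integrated probability of false selection (IPFS) follow in a few more lines.

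\medskip
\noindent\textbf{Keywords:} simulation with covariates, stochastic kriging, convergence rate, best linear unbiased prediction
\end{abstract}

\section{Introduction}

The performance of a simulated system often depends on covariates that become known only shortly before a decision is due. One remedy is to simulate in advance at randomly drawn covariate values, fit a metamodel to each system design, and consult the metamodels when the actual value arrives. The analyst then needs to know how much accuracy a given amount of advance simulation buys.

\citet{LGD22} answered this question for the stochastic kriging (SK) metamodel of \citet{ANS10}. Their main result, Theorem 3 of their paper, bounds the maximal integrated mean squared error (IMSE) in terms of the number $m$ of covariate points and the number $n$ of replications per point. Three features make it hard to prove. The trend coefficients are unknown. The kernel and its eigenfunctions may be unbounded, with only finitely many moments assumed. Finally, the leading term of each rate depends on the total budget $mn$, so the bound must keep improving as the noise in the sample means shrinks.

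The original proof works on the closed-form expression for the error of SK. It splits the expression into a process part and a trend part. It controls each part through matrix inversion identities and a deviation inequality for random Gram matrices \citep[Lemma 10]{ZDW15}, and it needs two further lemmas for the trend part.

We use that expression only through its defining property: no linear unbiased predictor has a smaller error. We may therefore study any such predictor we like, and we choose one built from sample averages.

\subsection{Contributions}

This note contributes in three ways.

First, we prove the main theorem of \citet{LGD22} in full by an elementary argument. The Cauchy--Schwarz, Minkowski and Markov inequalities and the law of large numbers suffice. The error of our competitor obeys a scalar recursion $a_t\le\theta a_{t-1}+b$. Matrix concentration, operator inequalities and effective dimensions are not needed, and the trend enters only through the starting point of the recursion.

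Second, we close a small gap. For polynomially decaying kernels, the original calculation supports a weaker remainder term than the one stated (Remark \ref{rem:exp}). We prove the stated, stronger version.

Third, for fixed $n$ we obtain the simplified rates from fourth moments of the eigenfunctions alone, with no lower limit on the smoothness parameter (Remark \ref{rem:fixed}).

\subsection{Literature Review}

Two lines of earlier work bear on our argument.

The first concerns learning curves of Gaussian process and ridge regression. Bounding the optimal error by that of a suboptimal predictor is an established device there, and we borrow it. \citet{FWO99} used it for a process with known mean; see also \citet[Section 3]{SH02}. Their bound essentially contains the fixed-$n$ rates when there is no trend, but its order does not improve as $n$ grows. \citet{LG12} used the device to find the limit of the IMSE when the noise variance is proportional to $m$. The shortest related analysis that we know is the exchangeability argument of \citet{MR22}, which also avoids matrix concentration. It requires a bounded kernel and has no unknown trend. In our setting its bound also carries a factor of order $n$, so it does not give the dependence on $mn$. The least squares analysis of \citet{CDL13} relies on a matrix Chernoff bound and on bounded basis functions. We know of no earlier proof of the full theorem other than the original one.

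The second concerns Monte Carlo approximation in $L_2$. The idea of repeatedly estimating the leading Fourier coefficients of the current residual is taken from \citet{WW07} and \citet{K19}, and our Lemma \ref{lem:step} is a variant of Krieg's Lemma 1. Those authors observe exact function values and choose the sampling density to suit the basis. Here the observations are noisy and the distribution is prescribed, so we discard the points at which the basis is large. What we add is this truncation, the unbiased start, and the observation that the resulting predictor yields the whole SK theorem. No result from either line of work is used without proof.

Section \ref{sec:form} sets up the model. Sections \ref{sec:imse} and \ref{sec:ipfs} state the rates for the two error measures, and Section \ref{sec:concl} concludes. All theorems are proved in Appendix \ref{app:proofs}.

\section{Problem Formulation}\label{sec:form}

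We adopt the setting of \citet{LGD22} and most of their notation.

\subsection{Stochastic Kriging}

There are $k$ designs, with $k$ fixed. The mean performance of design $i$ at the covariate value $\x\in\mathcal X\subseteq\mathbb R^d$ is
\begin{equation}\label{eq:model}
y_i(\x)=\f_i(\x)^\top\bbeta_i+M_i(\x).
\end{equation}
Here $\f_i=(f_{i1},\dots,f_{iq})^\top$ is known, $\bbeta_i\in\mathbb R^q$ is unknown, and $M_i$ is a centered Gaussian process with continuous covariance kernel $\Sigma_{M,i}$. We take $M_i$ to be jointly measurable. The points $\X^m=(\X_1,\dots,\X_m)$ and the test point $\X_0$ are independent draws from $\PP_{\X}$, independent of the processes. At each $\X_j$ we run $n$ replications of each design and record the sample mean $\overline Y_{ij}=y_i(\X_j)+\overline\epsilon_{ij}$. We omit $i$ when only one design is involved.

Let $\Yb=(\overline Y_1,\dots,\overline Y_m)^\top$, and let $\Sigma_y$ be its covariance matrix given $\X^m$. Put $\F=(\f(\X_1),\dots,\f(\X_m))^\top$ and $\bc=(\Sigma_M(\X_j,\x))_{j\le m}$. The SK predictor $\widehat y(\x)$ is linear in $\Yb$ and unbiased, with mean squared error
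\begin{equation}\label{eq:mse}
\mse_{\opt}(\x)=\Sigma_M(\x,\x)-\bc^\top\Sigma_y^{-1}\bc+\eta^\top(\F^\top\Sigma_y^{-1}\F)^{-1}\eta,
\qquad \eta=\f(\x)-\F^\top\Sigma_y^{-1}\bc .
\end{equation}
We set this to $+\infty$ if $\F$ has rank less than $q$. SK is the best linear unbiased predictor: if $\F$ has rank $q$, then for any weights $\bw=\bw(\x,\X^m)$,
\begin{equation}\label{eq:blup}
\F^\top\bw=\f(\x)\quad\Longrightarrow\quad
\mse_{\opt}(\x)\le\E\big[(y(\x)-\bw^\top\Yb)^2\mid\X^m\big].
\end{equation}
To check this classical fact, put $\bz=\bw-\Sigma_y^{-1}\bc$. The right side equals $\Sigma_M(\x,\x)-\bc^\top\Sigma_y^{-1}\bc+\|\Sigma_y^{1/2}\bz\|^2$. Since $\eta=\F^\top\bz$, the last term of \eqref{eq:mse} is the squared length of the projection of $\Sigma_y^{1/2}\bz$ onto the column space of $\Sigma_y^{-1/2}\F$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(\PP_{\X})$. The kernel has the Mercer expansion $\Sigma_M(\x,\x')=\sum_{l\ge1}\mu_l\phi_l(\x)\phi_l(\x')$, where $\{\phi_l\}$ is an orthonormal basis and $\mu_1\ge\mu_2\ge\dots\ge0$. Its reproducing kernel Hilbert space $\HH$ consists of the functions with $\|f\|_{\HH}^2=\sum_l\langle f,\phi_l\rangle^2/\mu_l<\infty$, where $0/0=0$. For $L\ge0$ we define the eigenvalue tail
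\[
\tau_L=\sum_{l>L}\mu_l .
\]

\subsection{Target Measures}

The error of estimation is measured by $\max_{i\le k}\imse_i$, where $\imse_i=\E_{\X_0}[\mse_{i,\opt}(\X_0)]$. For the error of selection, fix $\delta_0>0$, let $\widehat i(\x)$ minimize $\widehat y_i(\x)$ over $i$, and define the integrated probability of false selection
\[
\ipfs=\PP\Big(y_{\widehat i(\X_0)}(\X_0)-\min_{i\le k}y_i(\X_0)\ge\delta_0\ \Big|\ \X^m\Big).
\]
Both measures are functions of $\X^m$. We write $U_m\lp V_m$ if $U_m/V_m$ is bounded in probability as $m\to\infty$. Throughout, $n=n_m$ is an arbitrary sequence of positive integers. In particular, it may be constant.

\section{Convergence Rates of the Maximal IMSE}\label{sec:imse}

The assumptions are those of \citet{LGD22}. Each is imposed for all $i=1,\dots,k$.

\begin{enumerate}[label=A.\arabic*]
\item\label{a1} Model \eqref{eq:model} holds and its kernel is known. Given the covariates, the simulation errors are centered and are independent of one another and of the processes. Their variances satisfy $0<\underline\sigma_0^2\le\sigma_i^2(\x)\le\sbar<\infty$.
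\item\label{a2} The eigenvalues are summable: $\sum_l\mu_{i,l}<\infty$.
\item\label{a3} For some $r_*\ge2$ and $\rho_*>0$, we have $\E[\,|\phi_{i,l}(\X)|^{2r_*}]\le\rho_*^{2r_*}$ for all $l$.
\item\label{a4} Each $f_{is}$ belongs to $\HH_i$, and $\E[\f_i(\X)\f_i(\X)^\top]$ is positive definite.
\end{enumerate}

We begin with one bound for a single SK model. It covers the process and the trend together.

\begin{theorem}\label{thm:single}
Assume \ref{a1}--\ref{a4}. For every fixed $p>0$ and every sequence of positive integers $L=L_m$,
\begin{equation}\label{eq:single}
\imse\ \lp\ \tau_L+\frac{L}{mn}+\Big(\frac{L}{m^{1-1/r_*}}\Big)^{p}.
\end{equation}
\end{theorem}

The first term is the cost of ignoring all but $L$ eigenfunctions. The second is the simulation noise in $L$ estimated coefficients. The third is what remains of the initial error after $\lceil p\rceil$ corrections. Choosing $L$ and $p$ gives the main theorem.

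\begin{theorem}[{\citealp[Theorem 3]{LGD22}}]\label{thm:main}
Assume \ref{a1}--\ref{a4}. Then $\max_{i\le k}\imse_i\lp R(m,n)$, where $R$ is as follows.
\begin{itemize}
\item[(i)] (Finite-rank kernels) If each $\Sigma_{M,i}$ has finite rank $l_{*i}$, then
\[
R(m,n)=\max\Big\{\frac1{mn},\ \frac1{m^{r_*/2}}\Big\}.
\]
\item[(ii)] (Exponentially decaying kernels) If $\mu_{i,l}\le c_{1i}\exp(-c_{2i}l^{\kappa_i/d})$ for all $i$ and $l$, with $c_{1i},c_{2i},\kappa_i>0$, and $\kappa_*=\min_i\kappa_i$, then
\[
R(m,n)=\max\Big\{\frac{(\log(mn))^{d/\kappa_*}}{mn},\ \frac{(\log(mn))^{r_*(\kappa_*+d)/\kappa_*}}{m^{r_*/2}}\Big\}.
\]
\item[(iii)] (Polynomially decaying kernels) If $\mu_{i,l}\le c_il^{-2\nu_i/d-1}$ for all $i$ and $l$, with $c_i>0$ and $\nu_i>d/2$, and $\nu_*=\min_i\nu_i$, then
\[
R(m,n)=\max\Bigg\{\frac1{(mn)^{\frac{2\nu_*}{2\nu_*+d}}},\ \frac{n^{\frac{dr_*}{2\nu_*+d}}(\log(mn))^{r_*}}{m^{\frac{r_*(2\nu_*-d)}{2\nu_*+d}}}\Bigg\}.
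\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:exp}
(The exponent in Part (iii)) In the arXiv version of \citet{LGD22}, the second entry of the maximum comes from the quantity $\{(mn)^{d/(2\nu_*+d)}\log(mn)/\sqrt m\}^{r_*}$. The power of $m$ in its denominator is $r_*(2\nu_*-d)/\{2(2\nu_*+d)\}$, which is half the stated power. The factor $2$ is dropped between two displays. Our proof gives the rate as stated.
\end{remark}

\begin{remark}\label{rem:fixed}
(Fixed $n$) If the gain from large $n$ is of no interest, a single correction without truncation is enough, and it gives $\imse\lp\tau_L+L/m$. The rates $1/m$, $(\log m)^{d/\kappa_*}/m$ and $m^{-2\nu_*/(2\nu_*+d)}$ therefore hold for every $r_*\ge2$ and every $\nu_*>0$. Remark 1 of \citet{LGD22} assumes $r_*>2$ for the first two, and $\nu_*>d/2$ and $r_*>2\nu_*/(2\nu_*-d)$ for the third. The details are in Appendix \ref{app:proofs}.
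\end{remark}

\section{Convergence Rates of IPFS}\label{sec:ipfs}

For completeness we also recover the selection rates. As in the original paper, $M_1,\dots,M_k$ are now independent, and $R=R(m,n)$ is the applicable rate from Theorem \ref{thm:main}. Put $V(\x)=\max_i\mse_{i,\opt}(\x)$. The exponential bounds use the following further assumptions from that paper.

\begin{enumerate}[label=A.\arabic*,start=5]
\item\label{a5} The simulation errors are normal.
\item\label{a6} For each $\xi\in(0,1/2)$ there are $w_1,w_2,m_0>0$ such that, for $m\ge m_0$, with probability at least $1-\xi$ we have $\PP_{\X_0}(V(\X_0)\ge tR)\le w_1e^{-w_2t}$ for $t>0$.
\item\label{a7} For each $\xi\in(0,1/2)$ there are $w_3,m_0>0$ such that, for $m\ge m_0$, with probability at least $1-\xi$ we have $\sup_{\x}V(\x)\le w_3R$.
\end{enumerate}

\begin{theorem}[{\citealp[Theorem 5]{LGD22}}]\label{thm:ipfs}
Assume \ref{a1}--\ref{a4}.
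\begin{itemize}
\item[(i)] $\ipfs\lp R$.
\item[(ii)] Under \ref{a5} and \ref{a6}, $\ipfs\le k^2(1+w_1)\exp(-\tfrac12w_2^{1/2}\delta_0R^{-1/2})$.
\item[(iii)] Under \ref{a5} and \ref{a7}, $\ipfs\le k^2\exp(-\tfrac14w_3^{-1}\delta_0^2R^{-1})$.
\end{itemize}
The bounds in (ii) and (iii) hold with probability at least $1-\xi$ for each $m\ge m_0$.
\end{theorem}

\section{Conclusions and Discussion}\label{sec:concl}

The convergence rates of SK with random covariates follow from its optimality among linear unbiased predictors and from the bias and variance of a sample mean. The competitor serves only in the proof, so the analyst never has to compute it or the eigenfunctions. The intermediate bounds in Theorems 1 and 2 of \citet{LGD22} are bypassed, and we do not reprove them. Like the original theorem, the argument depends on a correctly specified covariance. With a misspecified or estimated kernel, SK need not be optimal and the comparison no longer applies.

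\appendix

\section{Notation}

The proofs use the following symbols, all for a single design.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline\hline
Symbol & Meaning\\
\hline
$r,\ \rho$ & the constants $r_*,\ \rho_*$ of \ref{a3}\\
$\tau_L$ & $\sum_{l>L}\mu_l$; in particular $\tau_0<\infty$ by \ref{a2}\\
$\Pi_L$ & orthogonal projection onto $\mathrm{span}(\phi_1,\dots,\phi_L)$, with $\Pi_0=0$\\
$h_{\x}$ & the function $\sum_{l\le L}\phi_l(\x)\phi_l(\cdot)$\\
$D(\x)$ & $\|h_{\x}\|_2^2=\sum_{l\le L}\phi_l(\x)^2$\\
\hline\hline
\end{tabular}
\end{center}

\section{Technical Proofs}\label{app:proofs}

By \ref{a1}, the pairs $(\X_j,\overline\epsilon_j)$ are independent of one another and of $M$. They satisfy $\E[\overline\epsilon_j\mid\X_j]=0$ and $\E[\overline\epsilon_j^{\,2}\mid\X_j]\le\sbar/n$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:single}:}

\emph{Step 1: an unbiased start.} Fix $\xi>0$. By \ref{a4} and the law of large numbers, there is a fixed $J$ such that the first $J$ rows of $\F$ have rank $q$ with probability at least $1-\xi$. We work on this event and write $\E'$ for expectation given $\X^J=(\X_1,\dots,\X_J)$.

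Let $\widetilde\bbeta$ be the ordinary least squares estimate from $\overline Y_1,\dots,\overline Y_J$. Then $\widetilde\bbeta-\bbeta$ is a matrix determined by $\X^J$, applied to the vector $(M(\X_j)+\overline\epsilon_j)_{j\le J}$. Hence it does not involve $\bbeta$, and $\E'\|\widetilde\bbeta-\bbeta\|^2\le S$ for a finite $S=S(\X^J)$ that is the same for all $n$. The predictor $\widetilde y_0=\f^\top\widetilde\bbeta$ has the error
\[
g_0=y-\widetilde y_0=M-\f^\top(\widetilde\bbeta-\bbeta).
\]
Since $\E\langle M,\phi_l\rangle^2=\mu_l$, we have $\E'\|M-\Pi_LM\|_2^2=\tau_L$. Also $\|f_s-\Pi_Lf_s\|_2^2\le\mu_{L+1}\|f_s\|_{\HH}^2\le\tau_L\|f_s\|_{\HH}^2$. Both facts hold for $L=0$ as well. With $Z=2+2S\sum_s\|f_s\|_{\HH}^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:start}
\E'\|g_0-\Pi_Lg_0\|_2^2\le Z\tau_L,\qquad \E'\|g_0\|_2^2\le Z\tau_0 .
\end{equation}

\emph{Step 2: corrections.} Let $T=\lceil p\rceil$ and $m\ge2(J+T)$. From the indices $J+1,\dots,m$ form $T$ disjoint batches $I_1,\dots,I_T$, each of size $N=\lfloor(m-J)/T\rfloor\ge m/(2T)$. Put $B=\rho^2LN^{1/r}$ and $\theta=2B/N$. For $t=1,\dots,T$ define
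\begin{equation}\label{eq:update}
\widetilde y_t=\widetilde y_{t-1}+\frac1N\sum_{j\in I_t}\big\{\overline Y_j-\widetilde y_{t-1}(\X_j)\big\}\,\ind\{D(\X_j)\le B\}\,h_{\X_j}.
\end{equation}
Write $g_t=y-\widetilde y_t$ and $a_t=\E'\|g_t\|_2^2$. The residual in \eqref{eq:update} equals $g_{t-1}(\X_j)+\overline\epsilon_j$. In the notation of Lemma \ref{lem:step} below, this says that $g_t=g_{t-1}-\widehat g_{t-1}$. All corrections lie in the range of $\Pi_L$, so
\[
g_t=(g_0-\Pi_Lg_0)+(\Pi_Lg_{t-1}-\widehat g_{t-1}),
\]
and the two terms are orthogonal. The pairs in batch $I_t$ are independent of $(\X^J,g_{t-1})$. Therefore \eqref{eq:start} and Lemma \ref{lem:step}, applied conditionally, yield
\begin{equation}\label{eq:rec}
a_t\le\theta a_{t-1}+b,\qquad\text{where } b=Z\tau_L+\frac{\sbar L}{nN}\ \text{ and }\ a_0\le Z\tau_0 .
\end{equation}

\emph{Step 3: comparison with SK.} By induction on $t$, we have $\widetilde y_t(\x)=\bw^\top\Yb$ with weights determined by $\x$ and $\X^m$, and $g_t$ does not involve $\bbeta$. The coefficient of $\bbeta$ in $g_t(\x)$ is $\f(\x)-\F^\top\bw$, which must therefore vanish. Integrating \eqref{eq:blup} gives $\E'[\imse]\le a_t$ for every $t=0,\dots,T$.

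If $\theta\le1/2$, then \eqref{eq:rec} gives $a_T\le2b+\theta^pZ\tau_0$. If $\theta>1/2$, then $a_0\le(2\theta)^pZ\tau_0$. In both cases
\[
\E'[\imse]\le2b+(2\theta)^pZ\tau_0\le Z'U,
\]
where $U$ is the right side of \eqref{eq:single}, and $Z'=Z'(\X^J)$ is finite and does not depend on $m$, $n$ or $L$. Set $Z'=0$ outside the event of Step 1. The conditional Markov inequality gives
\[
\PP(\imse>cU)\le\xi+\E[\min(1,Z'/c)].
\]
By dominated convergence this is at most $2\xi$ for a large enough constant $c$. \hfill$\Box$

\begin{lemma}\label{lem:step}
Let $g\in L_2(\PP_{\X})$ be a fixed function, $I$ a set of $N$ indices, and $B=\rho^2LN^{1/r}$. Define
\[
\widehat g=\frac1N\sum_{j\in I}\{g(\X_j)+\overline\epsilon_j\}\,\ind\{D(\X_j)\le B\}\,h_{\X_j}.
\]
Under \ref{a1} and \ref{a3},
\[
\E\|\Pi_Lg-\widehat g\|_2^2\le\frac{2B}{N}\|g\|_2^2+\frac{\sbar L}{nN}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:step}:}

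Write $D=D(\X)$. Orthonormality gives $\E[D]=L$. Minkowski's inequality and \ref{a3} give $\E[D^r]\le(\rho^2L)^r=B^r/N$. Since $\Pi_Lg=\E[g(\X)h_{\X}]$, the squared bias satisfies
\[
\|\Pi_Lg-\E\widehat g\|_2^2
\le\Big(\E\big[|g(\X)|\sqrt D\,\ind\{D>B\}\big]\Big)^2
\le\|g\|_2^2\,\E\big[D\,\ind\{D>B\}\big]
\le\|g\|_2^2\,\frac{\E[D^r]}{B^{r-1}}
\le\frac BN\|g\|_2^2 .
\]
Since $\widehat g$ is an average of $N$ independent terms, the variance satisfies
\begin{equation}\label{eq:var}
\E\|\widehat g-\E\widehat g\|_2^2
\le\frac1N\,\E\Big[\Big(g(\X)^2+\frac{\sbar}{n}\Big)D\,\ind\{D\le B\}\Big]
\le\frac BN\|g\|_2^2+\frac{\sbar L}{nN}.
\end{equation}
Adding the two bounds proves the lemma. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}

Because $k$ is fixed, it suffices to treat one design. Its eigenvalue bound remains true with $\kappa_*$ or $\nu_*$ in place of $\kappa_i$ or $\nu_i$. Take $m\ge3$, so that $\log(mn)\ge1$. Below, $C$ denotes constants that do not depend on $m$, $n$ or $L$. In Parts (i) and (ii) we use $p=r$, so that the last term of \eqref{eq:single} is $L^r/m^{r-1}\le L^r/m^{r/2}$.

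\medskip
\noindent(i) Let $L$ be the rank of the kernel. Then $\tau_L=0$, and \eqref{eq:single} is the claim.

\medskip
\noindent(ii) Splitting the exponential into two equal factors, one of which is summed over $l$, gives $\tau_L\le C\exp(-c_2L^{\kappa_*/d}/2)$. Take $L=\lceil\{(2/c_2)\log(mn)\}^{d/\kappa_*}\rceil$. Then $\tau_L\le C/(mn)$ and $L\le C(\log(mn))^{d/\kappa_*}$, so each term of \eqref{eq:single} is at most $CR(m,n)$.

\medskip
\noindent(iii) Put $u=2\nu_*/d$ and $\Lambda=(mn)^{1/(u+1)}$. Then $\tau_L\le CL^{-u}$, and the claimed rate can be written as
\[
R(m,n)=\max\Big\{\Lambda^{-u},\ \big(\Lambda\,m^{-u/(u+1)}\log(mn)\big)^r\Big\}.
\]
Let $\alpha=r/(r+3)$, which is less than $1-1/r$ because $r\ge2$. Take $L=\lceil\min(\Lambda,m^\alpha)\rceil$ and $p=\alpha u/(1-1/r-\alpha)$. Since $\Lambda/(mn)=\Lambda^{-u}$, the bound \eqref{eq:single} gives
\[
\imse\lp\Lambda^{-u}+m^{-\alpha u}.
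\]
It remains to check that $m^{-\alpha u}\le R(m,n)$. If $\Lambda\le m^\alpha$, then $m^{-\alpha u}\le\Lambda^{-u}$. Otherwise the second entry of $R(m,n)$ is at least $m^{r\alpha-ru/(u+1)}$. This is at least $m^{-\alpha u}$, because
\[
\alpha(r+u)-\frac{ru}{u+1}=\frac{\alpha\{(u-1)^2+r-1\}}{u+1}>0 .
\]
This proves Part (iii). \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Remark \ref{rem:fixed}:}

Use \eqref{eq:update} with $T=1$ and $B=\infty$. The correction then has no bias. Since $f_s(\x)^2\le\|f_s\|_{\HH}^2\Sigma_M(\x,\x)$, we have $\E'[g_0(\x)^2]\le Z\,\Sigma_M(\x,\x)$ for almost every $\x$. By \ref{a3} and the Cauchy--Schwarz inequality,
\[
\E[\Sigma_M(\X,\X)D(\X)]=\sum_{l'\ge1}\sum_{l\le L}\mu_{l'}\,\E[\phi_{l'}(\X)^2\phi_l(\X)^2]\le\rho^4\tau_0L .
\]
The first inequality in \eqref{eq:var} now gives $a_1\le Z\tau_L+(Z\rho^4\tau_0+\sbar)L/N$. As in Step 3, $\imse\lp\tau_L+L/m$. The three rates follow by taking $L$ to be the rank, $\lceil\{(2/c_2)\log m\}^{d/\kappa_*}\rceil$ and $\lceil m^{d/(2\nu_*+d)}\rceil$, respectively. \hfill$\Box$

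\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:ipfs}:}

We start from the same union bound as \citet{LGD22}. Given $\X^m$, the errors $e_i=\widehat y_i(\x)-y_i(\x)$ are independent and centered, with variances $\mse_{i,\opt}(\x)$. A false selection at $\x$ forces $|e_i-e_{i'}|\ge\delta_0$ for some $i<i'$. Chebyshev's inequality and integration over $\x$ give $\ipfs\le k^2\delta_0^{-2}\max_i\imse_i$. Part (i) follows from Theorem \ref{thm:main}.

Under \ref{a5}, each $e_i-e_{i'}$ is normal with variance at most $2V(\x)$. Hence
\[
\ipfs\le k^2\,\E_{\X_0}\exp\{-\delta_0^2/(4V(\X_0))\}.
\]
Part (iii) is immediate from \ref{a7}. For Part (ii), split the expectation according to whether $V(\X_0)\ge tR$. By \ref{a6} it is at most $w_1e^{-w_2t}+e^{-\delta_0^2/(4tR)}$. The choice $t=\delta_0/(2\sqrt{w_2R})$ makes both exponents equal to $-\tfrac12w_2^{1/2}\delta_0R^{-1/2}$. \hfill$\Box$

\end{document}
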